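# How many covariates can a dense network adjust for? A sharp threshold for root-$N$ inference on dynamic treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully connected networks estimate sparse regression functions consistently even when the dimension $p$ is almost as large as the sample size $N$. Existing guarantees for causal inference with such networks stop well before $p=\sqrt N$. We determine how large $p$ can be. Suppose that each nuisance function is $\beta$-smooth and depends on $q$ unknown covariates, and let $\kappa=\min\{1/2,\,1-q/(4\beta)\}$. No rotation-invariant procedure is uniformly root-$N$ consistent once $p$ exceeds $N^\kappa$, up to logarithmic factors. This covers dense networks trained by gradient descent, whatever their size and however their predictions are debiased. Below the threshold, we construct a rotation-invariant network estimator that is asymptotically normal with the efficient influence function. It allows any fixed number of exposures and any covariate distribution on the cube. Without invariance, the same threshold holds for $\log p$ in place of $p$.

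## 1 Introduction

Observational studies in medicine and economics record long lists of covariates, because a single omitted confounder can invalidate the analysis. Few of these covariates may matter, but the analyst knows neither which ones nor in what form. A common response is to pass all of them to a fully connected deep neural network (DNN) and to insert the fitted values into a doubly robust score. Farrell et al. (2021) justified this practice in fixed dimension.

Zhang and Bradic (2024) extended the justification to growing dimension and to the dynamic treatment effect (DTE), where networks are fitted to the outputs of other networks. For a $\beta$-smooth function of $q$ out of $p$ covariates, their multilayer perceptrons have squared error
$$N^{-\beta/(\beta+q)}+(p/N)^{2\beta/(2\beta+q)},$$
up to logarithms. The networks are thus consistent until $p$ is nearly $N$. Their inference theorem needs much more. With common $(\beta,q)$, it requires $\beta>q$ and $p$ below $N^{1/2-q/(4\beta)}$. It is natural to ask how much of this gap could be closed by another architecture, another training method or a better bias correction.

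We show that the limit is $p\approx N^\kappa$, where
$$\kappa:=\min\Big\{\frac12,\;1-\frac{q}{4\beta}\Big\}.\tag{1.1}$$
The obstruction is that a dense first layer has no preferred coordinate system. Ng (2004) used this rotation invariance to bound the sample complexity of prediction. We find its cost for inference, and we show that an invariant network estimator reaches the resulting limit.

Reaching it requires more than accurate nuisance estimates. When $\beta<q/2$, even minimax optimal estimates violate the usual product rate condition. In fixed dimension $q$ and with one exposure, higher-order influence functions give root-$N$ inference for $\beta>q/4$, and this boundary is sharp (Robins et al., 2008, 2009). Liu et al. (2017) removed smoothness conditions on the covariate density. Double cross-fitting with undersmoothed linear estimators gives related gains (Newey and Robins, 2018; McClean et al., 2024). Recent work weakens the product condition for black-box learners (Gu et al., 2026), or corrects the bias within a working space that has small residuals (Chernozhukov and Shi, 2026).

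In our problem, such a working space must itself be found among exponentially many candidates. Its squared approximation error must be $o(N^{-1/2})$, which can be far below the prediction error of every estimator. At earlier exposures the search must also use imputed outcomes whose errors exceed that level. We address both difficulties with one construction. The output layer is trained by a single pass of stochastic gradient descent. The first layer is chosen to maximize the average product of the running predictions and an independently imputed outcome. This criterion measures the bias of a network without charging for its variance.

The selection principle comes from Laurent and Massart (2000), who estimated quadratic functionals by model selection in Gaussian sequence models. Kong and Valiant (2018) estimated explained variance in linear models from too few observations for prediction. We also use the bias–noise decomposition of averaged gradient descent (Dieuleveut and Bach, 2016), the potential argument of Cesa-Bianchi et al. (1996), and direct learning of inverse propensities (Chernozhukov et al., 2022). The $\sqrt N$ branch of (1.1) has an analogue in sparse linear regression (Cai and Guo, 2017). To our knowledge, the threshold (1.1) and the nested selection result behind it are new. The threshold appears to be new already for the average treatment effect.

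### 1.1 Organization

Section 2 describes the model and the invariant procedures. Section 3 develops the theory for one learning stage. Section 4 gives the DTE estimator and the matching lower bound, and Section 5 concludes. All proofs are in the Supplement.

### 1.2 Notation

The number of exposures $J$ and the constants $q\ge1$, $\beta>0$ and $M\ge4$ are fixed. We assume $p\ge2q$. Constants $c,C>0$ may change between occurrences and never depend on $N$ or $p$. We write $\operatorname{av}_t$ for the average over $t=0,\dots,n-1$.

The class $\mathcal H(M)$ consists of functions on a cube $[-1,1]^d$ that depend on at most $q$ coordinates and have $\beta$-Hölder norm at most $M$. That is, derivatives of order at most $r=\lceil\beta\rceil-1$ are bounded by $M$, and those of order $r$ are $(\beta-r)$-Hölder with constant $M$. Put $\gamma:=\min\{1,2\beta/q\}$, so that $\kappa=1-1/(2\gamma)$.

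## 2 Multi-stage learning with dense networks

### 2.1 Dynamic treatment effects

We observe $N$ independent copies of $O=(S_1,T_1,\dots,S_J,T_J,Y)$, with binary treatments $T_j$. Let $\bar S_j=(S_1,\dots,S_j)$, $R_0=1$ and $R_j=T_1\cdots T_j$. Starting from $\mu_{J+1}:=Y$, define
$$\pi_j=P(T_j=1\mid\bar S_j,R_{j-1}=1),\qquad \alpha_j=1/\pi_j,\qquad \mu_j=E(\mu_{j+1}\mid\bar S_j,R_j=1).$$
The parameter of interest is $\theta=E\{\mu_1(S_1)\}$. Under consistency and sequential ignorability it equals $E\{Y(1,\dots,1)\}$, and a DTE is a difference of two such means. Its nonparametric efficient influence function is $\psi-\theta$, where
$$\psi=\mu_1+\sum_{j=1}^JR_j\,\alpha_1\cdots\alpha_j\,(\mu_{j+1}-\mu_j).\tag{2.1}$$

**Assumption 1** (Boundedness and overlap). For each $j$, $S_j\in[-1,1]^p$ and $\pi_j\ge1/M$ on the cube. Also, $|Y|\le M$.

**Assumption 2** (Sparsity and smoothness). For each $j\le J$, $\pi_j,\mu_j\in\mathcal H(M)$.

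Let $\mathcal P$ be the set of laws satisfying both assumptions. The active coordinates are unknown and may differ among the $2J$ functions. No density or minimum signal strength is assumed. For $J=2$, this is the exactly sparse setting of Zhang and Bradic (2024) with common $(\beta,q)$.

### 2.2 Rotation-invariant procedures

Consider a possibly randomized estimator that accepts covariates in $\mathbb R^p$. We call it *rotation invariant* if, for every data set and every orthogonal matrix $Q$, replacing all baseline vectors $S_{1i}$ by $QS_{1i}$ leaves its distribution unchanged.

**Example 1** (Gradient training). Initialize a dense first layer $W$ with i.i.d. centered Gaussian weights, and train by full-batch or stochastic gradient descent. Replacing the input $x$ by $Qx$ and the initial weights by $WQ^\top$ preserves the law of the initialization. It also preserves every later hidden activation and prediction. Hence any estimator that uses the covariates only through such networks is invariant. Momentum, weight decay, validation, ensembling, cross-fitting and higher-order corrections built from learned features are all allowed. Coordinatewise operations, such as $\ell_1$ penalties or Adam updates, are not covered.

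**Example 2** (Empirical risk minimization). Multilayer perceptrons whose output is bounded on the whole input space form a class that is closed under rotations. Rotating the data by an independent Haar matrix, minimizing, and rotating back gives an invariant choice of minimizer. A lower bound for invariant procedures therefore limits every theorem that covers all minimizers, for any depth and width.

## 3 Low-bias nested DNNs

Fix an exposure $j$, and write $X=\bar S_j$, $R=R_j$ and $R^-=R_{j-1}$. Let $\langle f,g\rangle=E\{Rf(X)g(X)\}$, with norm $\|\cdot\|$. Overlap gives
$$E\{R^-f(X)^2\}\le M\|f\|^2.\tag{3.1}$$
A *label* is a function $Z=Z(O)$ with $|Z|\le CR^-$. It has *target* $m$ if $E\{Z-Rm(X)\mid X\}=0$. For example, $R_{j-1}$ has target $\alpha_j$, and $R_j\mu_{j+1}$ has target $\mu_j$.

### 3.1 Construction of the DNNs

We work with blocks of $n$ observations and assume $\beta>q/4$. The first layer is a $q\times jp$ matrix $A$ from one of two finite families $\mathcal A$.

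- **Dense family.** Take a minimal $n^{-5}$-net, in operator norm, of the matrices with orthonormal rows. Multiply it on the right by an independent Haar orthogonal matrix. Set $D=p\log n$.
- **Coordinate family.** Take all projections onto $q$ coordinates. Set $D=\log(pn)$.

In both cases $D\ge\log n$ and $\log|\mathcal A|\le CD$. We condition on the Haar matrices except when discussing invariance. Define
$$\eta=\frac1{D\log n},\qquad k=n\eta,\qquad \varepsilon=\sqrt{\eta D}=\frac1{\sqrt{\log n}},\qquad \delta^2=k^{-\gamma}\log^3n+\frac{\varepsilon}{\sqrt n}.\tag{3.2}$$
Throughout this section we assume $D\le k$. The middle layers are fixed in advance by the following lemma.

**Lemma 3.1.** There is a ReLU network $\Phi$ with $q$ inputs and size polynomial in $n$, not depending on $\beta$, such that $\sup_y\|\Phi(y)\|_1\le1$ and the following holds. For fixed $M'$ and every $g^0\in\mathcal H(M')$, some $A\in\mathcal A$ and some vector $w$ satisfy
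$$\sup_{x\in[-1,1]^{jp}}|g^0(x)-w^\top\Phi(Ax)|^2+\|w\|_2^2/k\le Ck^{-\gamma}\log^3n.$$

Given $A$, put $\varphi(x)=\Phi(Ax)$. The *run* on a label $Z$ over a block $O_1,\dots,O_n$ is
$$w_0=0,\qquad f_t=w_t^\top\varphi,\qquad w_t=w_{t-1}+\eta\{Z_t-R_tf_{t-1}(X_t)\}\varphi(X_t).\tag{3.3}$$
Within a run, the subscripts $s$ and $t$ index observations.

> **Algorithm 1.** The low-bias DNN
>
> *Require:* labels $Z,Z',Z''$ and two fresh blocks.
>
> 1. On the first block, for each $A\in\mathcal A$, compute the run on $Z$ and the score $\mathcal S_A=n^{-1}\sum_{t=1}^nZ'_tf_{t-1}(X_t)$.
> 2. Let $\hat A$ maximize $\mathcal S_A$.
> 3. On the second block, compute the run on $Z''$ with first layer $\hat A$.
>
> *Return:* $\operatorname{av}_tf_t$, truncated to $[-M-1,M+1]$.

### 3.2 Theoretical properties

We write $U\prec V$ if, for every fixed $L$, there is a constant $C$ such that $P(|U|>CV)\le e^{-LD}$ for all large $n$. The bound must be uniform over $\mathcal P$ and over deterministic indices, such as $A$, $t$ or a test function. It then holds simultaneously over any $e^{O(D)}$ indices.

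A random function $u$ is *diffuse* if
$$\|u\|_\infty\prec\varepsilon,\qquad\|u\|\prec\sqrt\eta,\qquad\langle h,u\rangle\prec\varepsilon k^{-1/2}\|h\|\quad\text{for each deterministic }h.\tag{3.4}$$
By conditioning, the last bound extends to random $h$ independent of $u$.

A random function $\hat g$, bounded by a constant, is a *low-bias estimate* of $g^0$ if
$$\hat g=g^0+a+u,\qquad\|a\|\prec\delta,\qquad u\text{ is diffuse},$$
where $a$ and $u$ are functions of the data used to build $\hat g$. In particular, a bounded $g^0$ is a low-bias estimate of itself.

**Theorem 3.2.** Let $g^0\in\mathcal H(M')$ for fixed $M'$, with $|g^0|\le M$. Suppose that the labels $Z,Z',Z''$ are built from mutually independent data, independent of the two blocks, and that their targets are low-bias estimates of $g^0$. Then the output of Algorithm 1 is a low-bias estimate of $g^0$.

**Remark 1** (Selection for bias). The diffuse error can have squared norm of order $\eta$, which may be far larger than $N^{-1/2}$. Validation by squared error would count it. In $\mathcal S_A$, it contributes only $\sqrt{\eta D/n}=o(n^{-1/2})$. The hypothesis and the conclusion of Theorem 3.2 have the same form, so the theorem can be applied recursively across exposures.

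## 4 Dynamic treatment effect estimation using DNNs

### 4.1 The sequential estimator

> **Algorithm 2.** The sequential low-bias estimator of $\theta$
>
> 1. Split the sample in half. Divide the first half into blocks of size $n=\lfloor N/(2\cdot3^{J+1})\rfloor$. No block is used twice below.
> 2. For each $j$, obtain $\hat\alpha_j$ from Algorithm 1 with all three labels equal to $R_{j-1}$.
> 3. To build an estimate of $\mu_J$, use Algorithm 1 with all three labels equal to $R_JY$.
> 4. To build an estimate of $\mu_j$ for $j<J$, first build three fresh estimates of $\mu_{j+1}$. Multiply each by $R_j$, and use the products as the labels in Algorithm 1.
> 5. Obtain $\hat\mu_1,\dots,\hat\mu_J$ by separate applications of this recursion. Insert all estimates into (2.1), and evaluate the resulting scores $\hat\psi_i$ on the second half.
> 6. Repeat with the halves exchanged.
>
> *Return:* $\hat\theta=N^{-1}\sum_i\hat\psi_i$ and $\hat\sigma^2=N^{-1}\sum_i(\hat\psi_i-\hat\theta)^2$.

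An estimate of $\mu_j$ uses $3^{J-j+1}-1$ blocks, so $3^{J+1}$ blocks per half suffice. The algorithm does not require knowledge of $\beta$.

### 4.2 Theoretical properties

**Theorem 4.1.** Let $\beta>q/4$, and suppose that either

(a) the dense family is used and $p\le N^\kappa/\log^8N$, or

(b) the coordinate family is used and $\log p\le N^\kappa/\log^8N$.

Then, uniformly over $\mathcal P$,
$$\hat\theta=N^{-1}\sum_{i=1}^N\psi(O_i)+o_p(N^{-1/2}).$$
If also $\operatorname{Var}(\psi)\ge c>0$, then $\sqrt N(\hat\theta-\theta)/\hat\sigma\to N(0,1)$ in distribution. In case (a), $\hat\theta$ is rotation invariant.

The next theorem shows that both ranges are optimal up to logarithms.

**Theorem 4.2.** Let $\beta>0$, and suppose that either

(a) $\tilde\theta$ is any rotation-invariant estimator and $D_0=\min(p,N)$, or

(b) $\tilde\theta$ is any estimator and $D_0=\min(\log p,N)$.

For all large $N$ and every integer $K\ge1$,
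$$\sup_{P\in\mathcal P}P\left(|\tilde\theta-\theta|\ge c\min\Big\{\frac{K^{-2\beta/q}}{\log^\beta N},\ \frac{D_0+\sqrt{KD_0}}N\Big\}\right)\ge\frac25.\tag{4.1}$$
Consequently, $\tilde\theta$ is not uniformly root-$N$ consistent if $D_0/(N^\kappa\log^{q/2}N)\to\infty$. The same conclusion holds, for every $\beta$, if $D_0/\sqrt N\to\infty$.

**Remark 2** (The two obstructions). The term $p/N$ in case (a) comes from a weak, smooth confounder with an even link function, whose direction cannot be detected. Additional smoothness does not remove it. Nonlinearity matters here: in linear models, least squares is invariant and permits root-$N$ inference with $p$ proportional to $N$ (Cattaneo et al., 2018). The term $\sqrt{Kp}/N$ comes from hiding $K$ oscillations along unknown directions. It multiplies the fixed-dimensional term $\sqrt K/N$ of Robins et al. (2009) by $\sqrt p$, and it determines the threshold when $\beta<q/2$.

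### 4.3 Examples

The table gives the largest admissible $p$, ignoring logarithmic factors in $N^\kappa$. The last two columns are sharp.

| $(q,\beta)$ | Zhang and Bradic (2024) | Invariant procedures | All procedures |
|---|---|---|---|
| $(1,2)$ | $N^{3/8}$ | $N^{1/2}$ | $\exp(N^{1/2})$ |
| $(4,2)$ | not covered | $N^{1/2}$ | $\exp(N^{1/2})$ |
| $(3,1)$ | not covered | $N^{1/4}$ | $\exp(N^{1/4})$ |

In the last row, the minimax squared error for a nuisance function is $N^{-2/5}$ even when its three active covariates are known. The product rate condition therefore fails, yet Algorithm 2 gives valid inference.

## 5 Discussion

For root-$N$ inference, rotation invariance replaces $\log p$ by $p$. A procedure that goes beyond $N^\kappa$ covariates must use the coordinate system, for instance through screening or a coordinatewise penalty. Larger networks and better debiasing cannot substitute for this.

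The coordinate version of our estimator runs in time polynomial in $N$ and $p$ for fixed $q$. The dense version searches an exponentially large family. It establishes the statistical limit, and we do not claim that gradient training of the first layer attains that limit. The lower bound concerns uniform validity and leaves room for improvement under minimum signal conditions. We have not determined the exact logarithmic factors, the optimal rate beyond the threshold, or the threshold under unequal smoothness.

---

# Supplement

Let $E_{t-1}$ denote expectation given the labels and the first $t-1$ observations of a block. Put $\mathsf M_t[V]=V-E_{t-1}V$.

We use two forms of the inequality of Freedman (1975). Let $\Delta_t$ be martingale differences with $|\Delta_t|\le H$, and let $V=\sum_tE_{t-1}\Delta_t^2$. For fixed $y,V_0>0$ and $0<\lambda\le1/H$,
$$P\Big(\big|\textstyle\sum_t\Delta_t\big|>\sqrt{2V_0y}+Hy,\ V\le V_0\Big)\le2e^{-y},\qquad P\Big(\textstyle\sum_t\Delta_t>\lambda V+y/\lambda\Big)\le e^{-y}.\tag{F}$$
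We always take $y$ to be a multiple of $D$. Our bounds on increments depend only on past iterates. When such a bound holds only with high probability, we apply (F) to the martingale stopped at its first violation.

We repeatedly use the following consequences of (3.2):
$$\sqrt{D/n}=\varepsilon k^{-1/2},\qquad\sqrt{\eta/k}=n^{-1/2},\qquad\delta\ge k^{-1/2}.$$

## A Proof of the results in Section 3

### A.1 Auxiliary lemmas

Fix $A$. Define $\Sigma=E\{R\varphi(X)\varphi(X)^\top\}$ and the operators
$$\mathsf Kh=\varphi^\top E\{R\varphi(X)h(X)\},\qquad\mathsf P=I-\eta\mathsf K,\qquad\mathsf F=\operatorname{av}_t\mathsf P^t.$$
They are self-adjoint with spectrum in $[0,1]$, because $\|\varphi\|_2\le\|\varphi\|_1\le1$. Note also that $\|w^\top\varphi\|_\infty\le\|w\|_\infty$. Set
$$\bar w_t(g)=\eta\sum_{s=0}^{t-1}E\{R\varphi(X)\mathsf P^sg(X)\},\qquad\text{so that}\qquad(I-\mathsf P^t)g=\bar w_t(g)^\top\varphi.$$
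Finally, the ridge regression formula gives
$$b_A(g)^2:=\min_w\big\{\|g-w^\top\varphi\|^2+\|w\|_2^2/k\big\}=\langle g,(I+k\mathsf K)^{-1}g\rangle.$$
Thus $b_A$ is a seminorm, and $b_A(g)\le\|g\|$.

**Lemma S.1.** For every $g$ and every $t\le n$,
$$b_A(g)^2\le\langle g,\mathsf Fg\rangle\le2b_A(g)^2,\qquad\|\mathsf Fg\|^2\le\operatorname{av}_s\|\mathsf P^sg\|^2\le2b_A(g)^2,\qquad\|\bar w_t(g)\|_2^2\le2k\,b_A(g)^2.$$

**Lemma S.2.** Consider the run on a deterministic label $Z$ with target $m$, where $|m|\le C$. Put $\xi=Z-Rm(X)$ and $\rho_t=Z_t-R_tf_{t-1}(X_t)$.

(i) For every $h$,
$$\langle h,\operatorname{av}_tf_t\rangle=\langle h,(I-\mathsf F)m\rangle+\frac1n\sum_{t=1}^n\mathsf M_t\big[\rho_t\,\{(I-\mathsf P^{n-t})h\}(X_t)\big].$$

(ii) If $B\ge1$ and $\max_{t\le n}\|\bar w_t(m)\|_\infty\le B$, then $\max_{t\le n}\|w_t-\bar w_t(m)\|_\infty\prec\varepsilon B$.

(iii) If, in addition, $w$ is a fixed vector with $\|w\|_\infty\le B$, then
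$$\operatorname{av}_t\|f_t-m\|^2\prec\|m-w^\top\varphi\|^2+\|w\|_2^2/k+\eta\|\xi\|_\infty^2+B^2D/n.$$

For the last lemma, let $b=b_A(g^0)+\delta$. We say that a sequence $(h_t)_{t<n}$ is

- of *signal type* if $\max_t\|h_t\|_\infty\prec\sqrt k\,b$ and $\operatorname{av}_t\|h_t\|^2\prec b^2$;
- of *noise type* if $\max_t\|h_t\|_\infty\prec\varepsilon$ and $\operatorname{av}_t\|h_t\|^2\prec\eta$.

**Lemma S.3.** Let $Z$ be a label as in Theorem 3.2. Write its target as $g+v$, where $\|g-g^0\|\prec\delta$ and $v$ is diffuse. Let $f_t$ be the run on $Z$, let $u_t$ be the run on $Z-Rg(X)$, and put $e_t=g-f_t+u_t$. Then:

- $(e_t)$ and $(\mathsf P^tg)$ are of signal type;
- $(u_t)$ and $(\mathsf P^tv)$ are of noise type;
- $\operatorname{av}_tu_t$ is diffuse.

### A.2 Proof of the auxiliary lemmas

*Proof of Lemma S.1.* At an eigenvalue $\lambda>0$ of $\mathsf K$, the operator $\mathsf F$ has eigenvalue $\{1-(1-\eta\lambda)^n\}/(k\lambda)$. Since $(1-\eta\lambda)^n\le(1+k\lambda)^{-1}$, this is at least $(1+k\lambda)^{-1}$. It is at most $\min\{1,(k\lambda)^{-1}\}\le2(1+k\lambda)^{-1}$. At $\lambda=0$ the eigenvalue is one. This proves the first claim.

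The second claim follows from convexity and $\mathsf P^{2s}\preceq\mathsf P^s$. For the third, $\|\bar w_t(g)\|_2^2$ is a quadratic form in $g$ with spectral multiplier
$$\{1-(1-\eta\lambda)^t\}^2/\lambda\le\min(k,1/\lambda)\le2k/(1+k\lambda).\qquad\square$$

*Proof of Lemma S.2.* We have $E_{t-1}\{\rho_t\varphi(X_t)\}=E(R\varphi m)-\Sigma w_{t-1}$. Also, $\bar w_t(m)=(I-\eta\Sigma)\bar w_{t-1}(m)+\eta E(R\varphi m)$. Therefore
$$w_t-\bar w_t(m)=\eta\sum_{s=1}^t(I-\eta\Sigma)^{t-s}\,\mathsf M_s[\rho_s\varphi(X_s)].\tag{A.1}$$

(i) Take the scalar product of (A.1) with $E(R\varphi h)$ and average over $t<n$. The claim follows from
$$\eta\sum_{t=s}^{n-1}\varphi^\top(I-\eta\Sigma)^{t-s}E(R\varphi h)=\eta\sum_{i=0}^{n-s-1}\mathsf K\mathsf P^ih=(I-\mathsf P^{n-s})h.$$

(ii) Let $t_*$ be the first time at which $\|w_t-\bar w_t(m)\|_\infty>B$. For $s\le t_*$ we have $|\rho_s|\le CBR^-_s$. Fix $t$ and a coordinate $i$, and restrict the sum in (A.1) to $s\le t_*$. Its increments are bounded by $C\eta B$. By (3.1), their conditional variances sum to at most
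$$CB^2\eta^2\sum_{l\ge0}\big[(I-\eta\Sigma)^{2l}\Sigma\big]_{ii}\le CB^2\eta.$$
By (F), the stopped sum is $\prec B(\sqrt{\eta D}+\eta D)\le2\varepsilon B$. This holds simultaneously over the polynomially many pairs $(t,i)$. Since $\varepsilon\to0$, taking $t=t_*$ rules out $t_*\le n$ on that event.

(iii) Put $d=m-w^\top\varphi$ and $z_t=m-f_{t-1}$. Expanding $\|w_t-w\|_2^2$ and summing over $t$ gives
$$\sum_{t=1}^n\{2\rho_t(z_t-d)(X_t)-\eta\rho_t^2\}\le\|w\|_2^2/\eta.$$
Substitute $\rho_t=\xi_t+R_tz_t(X_t)$, and use $2|z_td|\le z_t^2+d^2$ and $\eta\le1/4$. With all functions evaluated at $X_t$, we obtain
$$\sum_{t=1}^nQ_t\le\|w\|_2^2/\eta+2n\eta\|\xi\|_\infty^2,\qquad Q_t:=\tfrac12R_tz_t^2-R_td^2+2\xi_t(z_t-d).$$
Here $E_{t-1}Q_t=\frac12\|z_t\|^2-\|d\|^2$. For $t\le t_*$ we also have $|Q_t|\le CB^2$ and $E_{t-1}Q_t^2\le CB^2(\|z_t\|^2+\|d\|^2)$.

Apply the second form of (F) to $-\mathsf M_t[Q_t]$, with $\lambda=c/B^2$ and $c$ small. Outside $\{t_*\le n\}$ and an event of probability $e^{-LD}$,
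$$\sum_t\big(\tfrac12\|z_t\|^2-\|d\|^2\big)\le\sum_tQ_t+\tfrac14\sum_t\big(\|z_t\|^2+\|d\|^2\big)+CLB^2D.$$
Rearrange and divide by $n$. $\square$

*Proof of Lemma S.3.* We have $\|g\|_\infty\prec1\le\sqrt k\,b$ and $b_A(g)\prec b$. Hence Lemma S.1 shows that $(\mathsf P^tg)$ is of signal type.

By the same lemma, each coordinate of $\bar w_t(\cdot)$ is a deterministic linear functional of norm at most $\sqrt{2k}$. Since $v$ is diffuse,
$$\max_{t\le n}\|\bar w_t(v)\|_\infty\prec\varepsilon.\tag{A.2}$$
Together with $\|\mathsf P^tv\|\le\|v\|$, this shows that $(\mathsf P^tv)$ is of noise type.

Now condition on the data that define the label, on the event where these bounds hold. The recursion (3.3) is linear in the label. Thus $f_t-u_t$ is the run on $Rg(X)$, for which $\xi=0$. Apply Lemma S.2(ii) and (iii) with $B=C\sqrt k\,b$ and with $w$ attaining $b_A(g)$. Since $B^2D/n=C^2\varepsilon^2b^2$, the sequence $(e_t)$ is of signal type.

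The label $Z-Rg(X)$ has target $v$. By (A.2), Lemma S.2 applies to it with $B=1$ and $w=0$. Since $D/n\le\eta$, the sequence $(u_t)$ is of noise type. This gives the first two conditions of (3.4) for $\operatorname{av}_tu_t$.

For the third condition, apply Lemma S.2(i) to this run. The leading term satisfies $\langle(I-\mathsf F)h,v\rangle\prec\varepsilon k^{-1/2}\|h\|$ unconditionally, because $v$ is diffuse. In the martingale term, the residuals are bounded by $CR_t^-$. By Lemma S.1 and (3.1), its increments are at most $C\sqrt k\|h\|$ and have conditional variances at most $C\|h\|^2$. By (F), that term is
$$\prec\|h\|\big(\sqrt{D/n}+\sqrt k\,D/n\big)\le2\varepsilon k^{-1/2}\|h\|.\qquad\square$$

### A.3 Proof of the main results

*Proof of Lemma 3.1.* Let $l_*$ be the largest integer with $2^{ql_*}\le k$. For $0\le l\le l_*$ and $z\in2^{-l}\mathbb Z^q\cap[-1,1]^q$, put
$$h_{l,z}(y)=\prod_{i=1}^q(1-2^l|y_i-z_i|)_+.$$
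At each level these functions sum to one on the cube. As features, take $h_{0,z}(y)(y-z)^\nu$ and, for $l\ge1$, the nonzero functions
$$h_{l,z}(y)\,h_{l-1,z'}(y)\,\{2^l(y-z)\}^\nu,$$
where $\nu$ ranges over multi-indices with $|\nu|\le q$. Level $l$ has $O(2^{ql})$ features, and their absolute values sum to at most $C$ at every point.

Write $g^0(x)=G(A_0x)$, where $A_0$ is a coordinate projection. Let $\beta'=\min(\beta,q/2)$, and let $\mathcal T_z$ be the Taylor polynomial of $G$ at $z$ of degree $\lceil\beta'\rceil-1$. The function $G_l=\sum_zh_{l,z}\mathcal T_z$ satisfies $\|G-G_l\|_\infty\le C2^{-l\beta'}$. Moreover,
$$G_l-G_{l-1}=\sum_{z,z'}h_{l,z}h_{l-1,z'}(\mathcal T_z-\mathcal T_{z'}).$$
In every nonzero term, $\|z-z'\|_\infty\le3\cdot2^{-l}$. Taylor's theorem, applied to the derivatives of $G$, shows that the coefficients of $\mathcal T_z-\mathcal T_{z'}$ in powers of $2^l(y-z)$ are $O(2^{-l\beta'})$.

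Divide all features by $C\log n$, so that the feature vector has $\ell_1$ norm at most $1/2$. Then $G_{l_*}$ has a coefficient vector $w$ with
$$\|w\|_2^2\le C\log^2n\sum_{l\le l_*}2^{l(q-2\beta')}\le Ck^{1-\gamma}\log^3n,$$
and $\|G-G_{l_*}\|_\infty^2\le Ck^{-\gamma}$.

The features have Lipschitz constants polynomial in $n$. In fixed dimension, such functions are uniformly approximated to any inverse polynomial accuracy by ReLU networks of polynomial size (Yarotsky, 2017, Theorem 1). Let $\Phi$ first clip its input to the cube and then approximate the feature vector within $1/(2k)$ in $\ell_1$. This changes $w^\top\Phi$ by at most $\|w\|_2/k$. The lemma follows for the coordinate family.

For the dense family, $D\le k$ implies $p\le n$. Hence some $A\in\mathcal A$ satisfies $\|Ax-A_0x\|_2\le Cn^{-4}$ on the cube. Since $\beta>1/4$, replacing $A_0x$ by the clipped value of $Ax$ changes $G$ by at most $C/n$. $\square$

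*Proof of Theorem 3.2.* Write the targets of $Z$ and $Z'$ as $m=g+v$ and $m'=g'+v'$, as in Lemma S.3. Put $\xi=Z-Rm(X)$ and $\xi'=Z'-Rm'(X)$. Fix $A$, and let $b=b_A(g^0)+\delta$.

*Step 1: expansion of the score.* We have
$$\mathcal S_A=\langle m',\operatorname{av}_tf_t\rangle+n^{-1}\sum_{t=1}^n\mathsf M_t[Z'_tf_{t-1}(X_t)].$$
Apply Lemma S.2(i) with $h=m'$. With $z_t=m-f_{t-1}$ and $r_t=\mathsf P^{n-t}m'$, direct expansion gives
$$Z'f_{t-1}+(Z-Rf_{t-1})(m'-r_t)=(\xi'm+Zm')-(\xi'z_t+\xi r_t+Rz_tr_t).$$
The first bracket on the right has mean $\langle m,m'\rangle$. Therefore
$$\mathcal S_A=\mathcal S^*-\langle m',\mathsf Fm\rangle-\frac1n\sum_{t=1}^n\mathsf M_t\big[\xi_t'z_t+\xi_tr_t+R_tz_tr_t\big],\tag{A.3}$$
where functions are evaluated at $X_t$. The term $\mathcal S^*=n^{-1}\sum_t\{\xi'_tm(X_t)+Z_tm'(X_t)\}$ does not depend on $A$.

*Step 2: the martingale term.* By Lemma S.3, each of
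$$z_t=e_{t-1}+(v-u_{t-1}),\qquad r_t=\mathsf P^{n-t}g'+\mathsf P^{n-t}v'$$
is a sequence of signal type plus a sequence of noise type. Since $kb^2\ge1$, the increments in (A.3) are $\prec kb^2$. Furthermore,
$$\|z_tr_t\|\le\|e_{t-1}\|\,\|r_t\|_\infty+\|v-u_{t-1}\|_\infty\|r_t\|.$$
With (3.1), this shows that the average conditional variance is $\prec kb^4+\eta$. By (F), the last term of (A.3) is
$$\prec\sqrt{(kb^4+\eta)D/n}+kb^2D/n\le2\varepsilon b^2+\varepsilon n^{-1/2}.$$

*Step 3: the imputation errors.* Decompose
$$\langle m',\mathsf Fm\rangle=\langle g',\mathsf Fg\rangle+\langle\mathsf Fg',v\rangle+\langle\mathsf Fm,v'\rangle.$$
Lemma S.1 gives $\|\mathsf Fg'\|\prec b$ and $\|\mathsf Fm\|\prec b+\sqrt\eta$. The function $g'$ is independent of $v$, and $m$ is independent of $v'$. By (3.4), the last two terms are
$$\prec\varepsilon k^{-1/2}(b+\sqrt\eta)\le\varepsilon b^2+\varepsilon n^{-1/2}.$$
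For the first term,
$$\langle g',\mathsf Fg\rangle-\langle g^0,\mathsf Fg^0\rangle=\langle g'-g^0,\mathsf Fg\rangle+\langle\mathsf Fg^0,g-g^0\rangle\prec\delta b.$$

*Step 4: selection.* Steps 1–3 and $\varepsilon n^{-1/2}\le\delta^2$ give
$$\mathcal S_A-\mathcal S^*+\langle g^0,\mathsf Fg^0\rangle\prec\varepsilon b^2+\delta b.$$
Use $\varepsilon\to0$, Lemma S.1 and a union bound over $\mathcal A$. For every fixed $L$ and all large $n$, with probability at least $1-e^{-LD}$, every $A\in\mathcal A$ satisfies
$$-\tfrac52b_A(g^0)^2-C\delta^2\le\mathcal S_A-\mathcal S^*\le-\tfrac12b_A(g^0)^2+C\delta^2.$$
On this event, $b_{\hat A}(g^0)^2\le5\min_Ab_A(g^0)^2+4C\delta^2$. Lemma 3.1 now yields $b_{\hat A}(g^0)\prec\delta$.

*Step 5: the final run.* Apply Lemma S.3 to $Z''$ on the second block, simultaneously for all $A$. At $A=\hat A$ it gives
$$\operatorname{av}_tf_t=g^0+a+u,\qquad a=g''-g^0-\operatorname{av}_te_t,\qquad u=\operatorname{av}_tu_t,$$
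with $\|a\|\prec\delta$ and $u$ diffuse. When $\|u\|_\infty\le1$, truncation leaves $g^0+u$ unchanged. The truncated output then differs from $g^0+u$ by at most $|a|$ pointwise. It is therefore a low-bias estimate of $g^0$. $\square$

## B Proof of the results in Section 4

### B.1 Auxiliary lemmas

**Lemma S.4.** Let $U\sim N(0,I_d)$. Let $A,A'$ be $q\times d$ matrices with orthonormal rows, and put $\varrho=\|AA'^\top\|_{\rm op}$.

(i) If $\phi$ and $\phi'$ are even, with mean zero and variance one under $N(0,I_q)$, then $|E\{\phi(AU)\phi'(A'U)\}|\le\varrho^2$.

(ii) If $A$ and $A'$ are independent and uniformly distributed, then $Ee^{td\varrho^2}\le(1-2tq^2)^{-1/2}$ for $0\le t<1/(2q^2)$.

(iii) If $A$ and $A'$ are drawn independently and uniformly from the projections onto $m$ disjoint coordinate blocks, then $Ee^{t\varrho^2\log m}\le1+t$ for $0\le t\le1$.

### B.2 Proof of the auxiliary lemmas

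*Proof of Lemma S.4.* (i) By the singular value decomposition, we may rotate $AU$ and $A'U$ so that they form $q$ independent Gaussian pairs with correlations $\varrho_i\in[0,\varrho]$. Normalized Hermite polynomials with different multi-indices are then uncorrelated. Those with common multi-index $\nu$ have correlation $\prod_i\varrho_i^{\nu_i}$. Even functions with mean zero involve only $|\nu|\ge2$. The Cauchy–Schwarz inequality finishes the proof.

(ii) The quantity $\varrho^2$ is at most the sum of the $q^2$ squared entries of $AA'^\top$. Each entry is distributed as a coordinate $V$ of a uniform unit vector. Hölder's inequality bounds the expectation by $Ee^{tq^2dV^2}$. The even moments of $\sqrt d\,V$ are at most those of $N(0,1)$, which gives the claim.

(iii) The expectation equals $1+(m^t-1)/m$, and $m^t\le1+t(m-1)$. $\square$

### B.3 Proof of the main results

*Proof of Theorem 4.1.* In both cases $n\asymp N$ and $D\le CN^\kappa/\log^7N$. Hence $k\ge cN^{1/(2\gamma)}\log^6N$, and $D\le k$ for large $N$. Since $\gamma>1/2$,
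$$\delta^2\le CN^{-1/2}(\log^{3-6\gamma}N+\varepsilon)=o(N^{-1/2}).\tag{B.1}$$

We add a subscript $j$ to the inner product and norm at exposure $j$. Overlap implies $\alpha_j\in\mathcal H(M')$ for a fixed $M'$. By Theorem 3.2, each $\hat\alpha_j$ and each estimate of $\mu_J$ is a low-bias estimate.

For $j<J$, the label $R_jf(\bar S_{j+1})$ has target $\mathcal Ef:=E\{f(\bar S_{j+1})\mid\bar S_j,R_j=1\}$. This linear map sends $\mu_{j+1}$ to $\mu_j$, and it satisfies
$$\|\mathcal Ef\|_\infty\le\|f\|_\infty,\qquad\|\mathcal Ef\|_j\le\sqrt M\|f\|_{j+1},\qquad\langle h,\mathcal Ef\rangle_j=\langle\alpha_{j+1}h,f\rangle_{j+1}.$$
Also, $\|\alpha_{j+1}h\|_{j+1}\le M\|h\|_j$. Hence $\mathcal E$ maps low-bias estimates of $\mu_{j+1}$ to low-bias estimates of $\mu_j$. By Theorem 3.2 and backward induction, every $\hat\mu_j$ is a low-bias estimate. The $2J$ final estimates are mutually independent, since they use disjoint blocks.

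Put $W_j=\hat\alpha_1\cdots\hat\alpha_j$ and $W_0=1$. Let $E_O$ integrate over a new observation. Since $E_O\{R_jW_j(\mu_{j+1}-\mu_j)\}=0$, regrouping (2.1) gives the usual remainder formula (see Rotnitzky et al., 2017):
$$E_O\hat\psi-\theta=\sum_{j=1}^JE_O\{W_{j-1}(R_{j-1}-R_j\hat\alpha_j)(\hat\mu_j-\mu_j)\}=-\sum_{j=1}^J\langle W_{j-1}(\hat\alpha_j-\alpha_j),\hat\mu_j-\mu_j\rangle_j.$$
Write $\hat\alpha_j-\alpha_j=a+u$ and $\hat\mu_j-\mu_j=a'+u'$. The $j$th inner product equals
$$\langle W_{j-1}a,a'\rangle_j+\langle W_{j-1}a',u\rangle_j+\langle W_{j-1}(a+u),u'\rangle_j.$$
The weight $W_{j-1}$ is bounded. In each of the last two terms, the diffuse function is independent of the other argument. By (3.4),
$$E_O\hat\psi-\theta\prec\delta^2+\varepsilon k^{-1/2}(\delta+\sqrt\eta)\le3\delta^2.$$
Boundedness and (3.1) also give $E_O(\hat\psi-\psi)^2\prec\delta^2+\eta=o(1)$.

Apply Chebyshev's inequality on each half, conditionally on the other half. Together with (B.1), it gives $N^{-1}\sum_i\{\hat\psi_i-\psi(O_i)\}=o_p(N^{-1/2})$, uniformly over $\mathcal P$. Since $\psi$ is bounded, the Lindeberg central limit theorem applies. The same mean square bound gives $\hat\sigma^2-\operatorname{Var}(\psi)=o_p(1)$.

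Finally, the covariates enter the algorithm only through the products $A\bar S_j$. Rotating $S_1$ multiplies $\bar S_j$ by an orthogonal matrix. In case (a), this matrix is absorbed by the Haar matrix at exposure $j$, so $\hat\theta$ is rotation invariant. $\square$

*Proof of Theorem 4.2.* We combine the random bump construction of Robins et al. (2009) with a random choice of directions.

*Step 1: the alternatives.* Choose $2K$ disjoint cubes of side $\asymp K^{-1/q}$ in $[0,1]^q$. Place a rescaled smooth nonnegative bump on each, and add its reflection through the origin. Combine these functions in pairs so that each combination has mean zero under $N(0,I_q)$, and normalize.

The Gaussian density is bounded above and below on $[-1,1]^q$. We thus obtain even, mean-zero, orthonormal functions $\phi_1,\dots,\phi_K$ with disjoint supports in $[-1,1]^q$, and $\|\partial^\nu\phi_l\|_\infty\le C_\nu K^{1/2+|\nu|/q}$.

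Let $d=\min(p,N)$ in case (a) and $d=p$ in case (b). Let $U\sim N(0,I_d)$ and $\varsigma=(6\log N)^{-1/2}$. Set $S_1=\varsigma U$, padded with zeros if $d<p$. For $j\ge2$, set $S_j=0$ and $T_j=1$. For a small constant $c_0$, define
$$\tau^2=c_0\min\Big\{\varsigma^{2\beta}K^{-2\beta/q},\ \frac{\max(D_0,\sqrt{KD_0})}N\Big\},\qquad f=\frac{\tau}{\sqrt K}\sum_{l=1}^Ks_l\phi_l(AU).$$
Here $s\in\{-1,1\}^K$, and $A$ has orthonormal rows. Then $Ef=0$, $Ef^2=\tau^2$ and $|f|\le1/2$.

Under $P_{A,s}$, given $U$, let the pair $(T_1,Y)$ take the values
$$(0,0),\quad(1,1),\quad(1,-1)\qquad\text{with probabilities}\qquad\frac{1-f}2,\quad\frac{1+2f}4,\quad\frac14.$$
Let $P_0$ be the law with $f=0$, for which $\theta=0$. Under $P_{A,s}$, we have $\pi_1=(1+f)/2$ and $\mu_j=f/(1+f)$ for all $j\le J$. Hence
$$\theta=E\frac f{1+f}=-E\frac{f^2}{1+f}\le-\frac23\tau^2.\tag{B.2}$$

Suppose that $A$ is a coordinate projection. As functions of $S_1$, both $f$ and $f/(1+f)$ have derivatives of order $r$ bounded by $C_r\tau(K^{1/q}/\varsigma)^r$. Their $\beta$-Hölder norms are therefore at most $C\sqrt{c_0}$. Clipping $S_1$ to $[-1,1]^p$ does not change $f$. Thus, for small $c_0$, the clipped versions of $P_0$ and $P_{A,s}$ belong to $\mathcal P$ and have the same values of $\theta$.

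*Step 2: the mixture.* Draw $s$ uniformly. In case (a), draw $A$ uniformly among all matrices with orthonormal rows. In case (b), draw it uniformly among $\lfloor p/q\rfloor$ disjoint coordinate blocks. Let $\bar P$ be the resulting mixture of the laws $P_{A,s}^N$.

The likelihood ratio of one observation is $1+f\zeta$, where $\zeta$ equals $-1$, $2$ and $0$ on the three outcomes. Under $P_0$, the variable $\zeta$ is independent of $U$, with mean zero and variance $3/2$. For an independent copy $(A',s')$ of $(A,s)$, it follows that
$$1+\chi^2(\bar P,P_0^N)=E\big\{1+\tfrac32E_U(ff')\big\}^N\le E\exp(\lambda s^\top\Gamma s'),\qquad\lambda=\frac{3N\tau^2}{2K},$$
where $\Gamma_{ll'}=E_U\{\phi_l(AU)\phi_{l'}(A'U)\}$. Lemma S.4(i), applied to linear combinations of the $\phi_l$, gives $\|\Gamma\|_{\rm op}\le\varrho^2$.

Given $A$ and $A'$, the expectation over the signs is at most $\exp(\lambda K\varrho^2)$. By averaging over $s'$ first, it is also at most $\exp(\lambda^2K\varrho^4/2)$. The choice of $\tau$ ensures that $\min(\lambda K,\lambda^2K)\le3c_0D_0$. Hence
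$$1+\chi^2(\bar P,P_0^N)\le E\exp(3c_0D_0\varrho^2).$$
By Lemma S.4(ii) or (iii), the right side is at most $1+1/25$ when $c_0$ is small. The total variation distance between $\bar P$ and $P_0^N$ is then at most $1/10$.

*Step 3: reduction to $\mathcal P$.* In case (b), clipping cannot increase total variation, and all clipped laws belong to $\mathcal P$.

In case (a), invariance implies that $\tilde\theta$ has the same distribution under $P_{A,s}^N$ as under $P_{A_0,s}^N$, where $A_0$ selects the first $q$ coordinates. Clipping changes the sample with probability at most $2Nd\,e^{-1/(2\varsigma^2)}\le2/N$.

In either case, the distributions of $\tilde\theta$ under a null law in $\mathcal P$ and under a mixture of alternatives in $\mathcal P$ differ by at most $1/10+4/N$ in total variation. Consider the event $\{\tilde\theta\le-\tau^2/3\}$, and use (B.2). Under at least one of these laws,
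$$P(|\tilde\theta-\theta|\ge\tau^2/3)\ge\tfrac12\big(\tfrac9{10}-\tfrac4N\big)\ge\tfrac25.$$
This proves (4.1).

*Step 4: the threshold.* If $D_0/\sqrt N\to\infty$, take $K=1$. Both terms of the minimum in (4.1) are then of larger order than $N^{-1/2}$. This also settles the case $\beta\ge q/2$.

Now let $\beta<q/2$ and $\Omega:=D_0/(N^\kappa\log^{q/2}N)\to\infty$. Take $K=\lceil\Omega^{1/2}N/D_0\rceil$. The first term of the minimum is at least $c\,\Omega^{\beta/q}N^{-1/2}$, and the second is at least $\Omega^{1/4}N^{-1/2}$. Both are again of larger order than $N^{-1/2}$. $\square$
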